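# Patience and Stability in Queueing Systems with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic queueing model of Baudin, Scarsini, and Venel, $I$ players receive one job per period and choose when to send their jobs to a server with $L$ slots. Late jobs are fined and carried over. If players are myopic, a fixed penalty keeps the backlog bounded. We study the model as a stochastic game with discount factor $\delta$, where $3\le I<L$ and each player starts with one job. Put $H=1/(1-\delta)$. As $\delta\to1$, the constant penalty above which all Nash equilibria are stable has exact order $H\ln H$. Under a large multiple of $H\ln H$, no equilibrium lets the backlog exceed $(1+o(1))(L-I)H\ln H$, and a subgame-perfect equilibrium attains this bound. Under a small multiple, there is a pure Nash equilibrium whose backlog almost surely grows linearly. For penalties proportional to the backlog, slope $L$ makes all equilibria stable at every discount factor, whereas a small slope admits an unstable subgame-perfect equilibrium when $\delta$ is close to 1.

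## 1 Introduction

Since Naor (1969), queues have been studied as games among the people who use them. Recent work adds a link between rounds: work that is not completed today returns tomorrow. Selfish behavior can then do more than raise delays. It can make the backlog grow without bound in a system that has enough capacity.

Baudin, Scarsini, and Venel (2023), henceforth BSV, asked whether a penalty for lateness prevents this. Their players prefer to join the queue as late as possible, and every job that misses the deadline is fined and returned to its owner. They proved that a constant penalty above $(L+I)^2L$ keeps the backlog at most $L+I$, provided players disregard all future periods.

Myopia removes the carryover from the players' reasoning, although carryover is the cause of instability. One might expect foresight to help, because a far-sighted player knows that a late job will go on costing her. We show that, for the worst equilibrium, the opposite is true, and we determine by how much.

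### 1.1 Our contribution

We keep the model and let players minimize their discounted cost, using arbitrary history-dependent strategies. Throughout, $3\le I<L$ and each player starts with one job. The penalty $C_k$ per late job is nondecreasing in the backlog $k$, and $C_k/k$ is nonincreasing. The results turn on the penalty at a single backlog level,
$$K^*=H\big((L-I)\ln H+4L^3\big),\qquad H=\frac1{1-\delta}.$$
Below, $\varepsilon$, $B$, and $\underline C$ are positive constants that depend only on $L$.

- **Stability (Theorem 7).** If $C_{K^*}\ge LK^*$, the backlog never exceeds $K^*$ in any Nash or coarse correlated equilibrium. This holds for every $\delta\in[0,1)$.
- **Tightness (Theorem 9).** As $\delta\to1$, a subgame-perfect equilibrium attains this bound up to a factor $1-o(1)$. If instead $C_{K^*}\le\varepsilon K^*$, $H$ is large, and $C_k\ge Bk/H$ for all $k$, then some subgame-perfect equilibrium has an almost surely unbounded backlog.
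- **Divergence (Theorem 10).** If $H$ is large and the penalty is a constant in $[\underline C,\varepsilon K^*]$, then in some pure Nash equilibrium the backlog almost surely grows at the maximal rate $I-1$.

So no fixed penalty works for all discount factors, and the critical constant penalty has order $H\ln H$. The equilibrium of Theorem 10 is not claimed to be subgame perfect.

The level $K^*$ arises as follows. A player forgoes service only if she is threatened or rewarded. The threat is that the others hoard jobs and then flood the server. It is worth about $H$ services, but it is effective only when the backlog is $O(H)$. From backlog $k$ that region is about $k/(L-I)$ periods away, so the discounted threat falls below one service at $k\approx(L-I)H\ln H$. The reward comes from taking turns at the server. It is worth about $kH$, while a service is worth about $C_kH$. The backlog cannot pass a level at which both are too weak.

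### 1.2 Related literature

Strategic arrival times go back to Glazer and Hassin (1983). The stage game is a variant of the bottleneck game of Rivera, Scarsini, and Tomala (2018). Besides their result on myopic players, BSV proved that a multi-level exponential weight algorithm is stable when $C_k>4Lk$. The idea of adding up the players' gains from deviating to the earliest time comes from their Theorem 9, and our Theorem 7 uses a dynamic form of it. We know of no earlier analysis of far-sighted players in this model.

Gaitonde and Tardos (2020) began the study of stability in queueing games with carryover, in a model where queues choose servers. Later work includes Sentenac, Boursier, and Perchet (2021), Fu, Hu, and Lin (2022), Abel et al. (2025), and Palma Foster and Tardos (2026). Closest to our question, Gaitonde and Tardos (2021) showed that patience lowers the capacity factor needed for stability from $2$ to $e/(e-1)$. Their patient players commit to a fixed distribution over servers and cannot react to one another. Ours can.

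Our punishments follow Fudenberg and Maskin (1986) and Abreu (1988): a finite harsh phase is followed by a permanent regime that is worse for the deviator than for the others. The folk theorems for stochastic games of Dutta (1995), Hörner et al. (2011), and Pęski and Wiseman (2015) assume a fixed finite state space. They do not apply here, where costs are unbounded and the relevant states move to infinity as $\delta\to1$.

### 1.3 Outline

Section 2 defines the game. Section 3 proves stability under large penalties. Section 4 constructs the equilibria that give the matching lower bounds. Section 5 lists open questions.

## 2 The model

There are $I$ players and periods $t=0,1,\dots$, each divided into slots $0,\dots,L-1$. Player $i$ begins period $t$ with $k^i_t\ge1$ jobs, and $k_0^i=1$. The state is $\mathbf k_t=(k^i_t)_i$, and the *backlog* is $k_t=\sum_ik^i_t$.

Each player chooses the slot $a^i_t\in A=\{0,\dots,L-1\}$ at which all her jobs join the queue. In each slot one waiting job is served, if there is one. Service is in order of arrival, with simultaneous jobs in uniformly random order. Let $s^i_t$ be the number of player $i$'s jobs that are served, and let $\ell^i_t=k^i_t-s^i_t$ be the number that are late. Her stage cost and next state are
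$$c^i_t=k^i_t(L-a^i_t)+C_{k_t}\ell^i_t,\qquad k^i_{t+1}=\ell^i_t+1. \tag{2.1}$$

Past states and actions are public. Players discount by $\delta\in[0,1)$, and $W^i(h)$ is player $i$'s expected discounted cost from history $h$ onward. A history is *on path* if it has positive probability.

**Definition 1 (Equilibria).** A strategy profile is a *Nash equilibrium* (NE) if no player can lower her cost at an on-path history. It is a *subgame-perfect equilibrium* (SPE) if this holds at every history.

A map from histories to $\triangle(A^I)$ is a *coarse correlated equilibrium* (CCE) if no player can lower her cost at an on-path history by a deviation of the following kind: in each period, depending on the history, she either accepts the action drawn for her or substitutes one of her own.

For $\delta>0$ this is the usual notion of NE. Every NE is a CCE, and the myopic CCE of BSV are CCE for $\delta=0$.

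**Definition 2 (Stability; BSV).** An equilibrium is *stable* if $\sup_tk_t<\infty$ almost surely.

**Assumption 3.** We have $3\le I<L$. The penalty $C_k$ is positive and nondecreasing, and $C_k/k$ is nonincreasing.

This covers constant, linear, and affine penalties. We extend $C$ to real arguments by linear interpolation, which preserves both monotonicity properties. Thus $C_y\le C_x\max\{1,y/x\}$. We write
$$d=L-I,\qquad H=\frac1{1-\delta},\qquad K^*=H(d\ln H+4L^3).$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$.

Stage costs grow at most quadratically in $t$, so discounted tails vanish uniformly. Hence the one-shot deviation principle applies. Moreover, every subgame has an SPE, obtained as a limit of SPE of its finite truncations (Fudenberg and Levine, 1983).

## 3 Large penalties

We compare every equilibrium with the profile $\mathbf 0$, in which all players always choose slot $0$. Under this profile a job is late with probability $q(k)$ and the next backlog is $\phi(k)$, where
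$$q(k)=(1-L/k)^+,\qquad \phi(k)=\max\{k-d,I\}.$$

### 3.1 A single period

Fix a state $\mathbf k$, a pure profile $\mathbf a$, and a player $i$. The next state $\mathbf k'$ may be random, but its total $k'$ is not. Let $\tilde{\mathbf a}=(0,\mathbf a^{-i})$, and let $\Delta$ be the decrease in $\mathbb E\ell^i$ when $\mathbf a$ is replaced by $\tilde{\mathbf a}$.

**Lemma 4 (One period).**

(a) We have $\phi(k)\le k'\le k+I-1<\phi(k)+L$. Replacing $\mathbf a$ by $\tilde{\mathbf a}$ does not increase $k'$, and $\Delta\ge0$.

(b) If $a^i=0$, then $\mathbb E\ell^i\le q(k)k^i$, and either $k'=\phi(k)$ or $\ell^i=0$.

(c) If $a^i\ne0$ and $k^i\ge L$, then $\Delta\ge\min\{Lk^i/k,\;1-L/k^i\}$.

(d) If $\mathbf a^{-i}=\mathbf 0$, then $k'\le k$. If also $k\ge2L$ and $a^i\neq0$, then $\Delta\ge k^i/k$, and $k'=\phi(k)$ unless $k^i>k/2$.

*Proof.* (a) Between $1$ and $\min\{k,L\}$ jobs are served. If $n_u$ jobs join at slot $u$ or later, the number of late jobs is $\max_{0\le u\le L}(n_u-L+u)$, which is monotone in the actions. For a fixed tie-breaking order, moving $i$'s jobs to slot $0$ puts no additional job or idle slot ahead of them.

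(b) Let $z$ be the number of other players' jobs that join at slot $0$. Each job of $i$ is late with probability $q(k^i+z)$. If $k^i+z\ge L$, then $L$ jobs are served. Otherwise all jobs at slot $0$ are served.

(c) Whenever $a^i\ne0$ and $k^i+z\ge L$,
$$\Delta\ge \frac{Lk^i}{k^i+z}-\big(L-\max\{z,1\}\big)^+ .$$
This is at least $Lk^i/k$ if $z\ge L$, and at least $\max\{z,1\}(1-L/k^i)$ if $z<L$.

(d) Now $z=k-k^i\ge I-1\geq 2$. If $z\ge L$, then $L$ jobs are served. If $z<L$, at least $z+1\geq I$ jobs are served. So $k'\le k$. For $k\geq 2L$ and $a^i\neq 0$, the display above gives $\Delta\ge Lk^i/k$ in the first case. In the second case it gives $\Delta\ge z(1-L/k)\ge1$, and $k^i>k-L\ge k/2$. ∎

Let $\alpha(k)$ be the expected discounted cost of one job under $\mathbf 0$ when the backlog is $k$. Let $g(k)$ be the part of this cost caused by being late now, given that the job is late. Then
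$$\alpha(k)=L+q(k)g(k),\qquad g(k)=C_k+\delta\alpha(\phi(k)).$$
Put $\gamma(k)=\sum_{t\ge0}\delta^t\alpha(\phi^t(k))$. The functions $\alpha,g,\gamma$ are nondecreasing, because $q,C,\phi$ are. Also $\alpha\ge L$, and both $\alpha(k)$ and $g(k)$ are at most $(C_k+L)H$.

Player $i$'s cost under $\mathbf 0$ is
$$V^i(\mathbf k)=(k^i-1)\alpha(k)+\gamma(k)=Lk^i+q(k)k^ig(k)+\delta\gamma(\phi(k)). \tag{3.1}$$
If $\mathbf a$ is played once and $\mathbf 0$ thereafter, her cost is
$$Q^i(\mathbf k,\mathbf a)=k^i(L-a^i)+\big(C_k+\delta\alpha(k')\big)\mathbb E\ell^i+\delta\gamma(k'). \tag{3.2}$$
By Lemma 4(a),
$$Q^i(\mathbf k,\mathbf a)-Q^i(\mathbf k,\tilde{\mathbf a})\ge g(k)\Delta-(L-1)k^i. \tag{3.3}$$

**Lemma 5 (Cost of lateness).** We have
$$g(k)\ge C_k\sum_{t\ge0}\delta^t\Big(1-\frac{2L(t+1)}k\Big)^+.$$
In particular, $g(k)\ge C_kH(1-2LH/k)$ and $q(k)g(k)\ge C_kH(1-3LH/k)$.

*Proof.* Unrolling the recursion gives $g(k)\ge\sum_t\delta^tC_{\phi^t(k)}\prod_{u=1}^tq(\phi^u(k))$. Suppose $2L(t+1)<k$. Since $k-Lu\le\phi^u(k)\le k$, we have $C_{\phi^t(k)}\ge C_k(1-Lt/k)$, and the product is at least
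$$\prod_{u=1}^t\frac{k-L(u+1)}{k-Lu}\ge1-\frac{L(t+1)}k.$$
This proves the first bound. The others follow from $\sum_t(t+1)\delta^t=H^2$ and $H\geq1$. ∎

### 3.2 What a player can guarantee

**Lemma 6 (Threats decay with the backlog).** Suppose $C_{K^*}\ge LK^*$, and let $M=6L^2$. Whatever the others do, a player $i$ who always plays $0$ from state $\mathbf k$ pays at most
$$V^i(\mathbf k)+2LC_{MH}H^2\exp\Big(-\frac{(k-MH)^+}{dH}\Big).$$

*Proof.* By telescoping, her cost is
$$V^i(\mathbf k)+\sum_t\delta^t\,\mathbb E\big[Q^i(\mathbf k_t,\mathbf a_t)-V^i(\mathbf k_t)\big].$$
We bound $Q^i-V^i$ at an arbitrary state when $a^i=0$. If $k'=\phi(k)$, it is nonpositive by Lemma 4(b). Otherwise $\ell^i=0$, and
$$Q^i-V^i\le\gamma(k')-\gamma(\phi(k))-q(k)g(k).$$
Since $d\ge1$, Lemma 4(a) gives $\phi^L(k')\le\phi(k)$. Thus $\gamma(k')\le\sum_{u<L}\delta^u\alpha(k')+\delta^L\gamma(\phi(k))$, and
$$Q^i-V^i\le L\big[\alpha(k')-\gamma(\phi(k))/H\big]-q(k)g(k), \tag{3.4}$$
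where the bracket is nonnegative.

Let $x=\max\{k,MH\}$. As $MH\le K^*$, we have $C_x\ge LM$. Together with $k'\le x+I-1$, this gives
$$\alpha(k')\le(C_{k'}+L)H\le C_xH(1+L/M).$$
So $Q^i-V^i\le2LC_{MH}H$ when $k<MH$.

Now let $k\ge MH$. For $y\le k$, Lemma 5 gives $\alpha(y)\ge(C_kH/k)(y-3LH)$. Summing along $y=\phi^{t+1}(k)\ge k-L(t+1)$ yields $\gamma(\phi(k))\ge C_kH^2(1-4L/M)$. Then (3.4) and Lemma 5 give
$$Q^i-V^i\le C_kH\Big(\frac{5L^2+3L}M-1\Big)\le0.$$

The backlog falls by at most $d$ per period. Positive terms therefore occur only at times $t\ge(k-MH)^+/d$. Summing them and using $\delta\le e^{-1/H}$ proves the lemma. ∎

### 3.3 Global queue

**Theorem 7 (Stability for far-sighted players).** Let Assumption 3 hold and let $\delta\in[0,1)$. If $C_{K^*}\ge LK^*$, then in every CCE, and hence in every NE, almost surely $k_t\le K^*$ for all $t$.

*Proof.* The backlog rises by less than $L$ per period. It is enough to show that it does not rise at an on-path history $h$ with $K^*-L<k\le K^*$. At such a history $C_k\ge Lk$ and $C_k\ge C_{MH}$.

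*Upper bound on continuation costs.* Every successor of $h$ has $k'\ge K^*-2L$. Since $d\le L$ and $L\ge4$, the error term in Lemma 6 at $\mathbf k'$ is at most $\eta C_kH$, where $\eta=2Le^{-2L^2}$. So at every on-path successor $h'$,
$$W^j(h')\le V^j(\mathbf k')+\eta C_kH\qquad\text{for all }j. \tag{3.5}$$

*Lower bound on continuation costs.* Under any play, the backlog $t$ periods after $h'$ is at least $y_t=\phi^t(k')$. The total stage cost is then at least $y_t+C_{y_t}(y_t-L)^+$, whereas under $\mathbf 0$ it equals $Ly_t+C_{y_t}(y_t-L)^+$. Hence $\sum_jW^j(h')\ge\sum_jV^j(\mathbf k')-(L-1)k'H$. Subtracting (3.5) for all $j\ne i$ gives
$$W^i(h')\ge V^i(\mathbf k')-(I-1)\eta C_kH-(L-1)(k+L)H. \tag{3.6}$$

*The largest player plays $0$.* Let $i$ hold the most jobs at $h$, so $k^i\ge k/I\ge L$. Consider the following deviation. She plays $0$ at $h$. If the resulting history is on path, she conforms from then on. Otherwise she plays $0$ forever. In both cases her continuation cost is at most $V^i(\mathbf k')+\eta C_kH$.

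If the profile drawn at $h$ has $a^i=0$, the deviation changes nothing. If $a^i\ne0$, then $\Delta\ge1-L^2/k$ by Lemma 4(c). By (3.3), (3.6), and $1+\delta H=H$, she gains at least
$$g(k)(1-L^2/k)-I\eta C_kH-(L-1)(k+L)H.$$
By Lemma 5 and $C_k\ge Lk$, this is at least
$$C_kH\Big(\frac1L-\frac{2LH+L^2+L}k-L\eta\Big).$$
Since $k\ge(4L^3-L)H$, the middle term is at most $1/(2L)$. Also $L\eta<1/(2L)$, so the gain is positive. Therefore $a^i=0$ with probability one. Then $L$ jobs are served and $k'\le k$. ∎

**Remark 8 (No spare capacity).** Theorem 7 also holds for $I=L\ge3$, where $K^*=4L^3H$ has no logarithm. In that case the backlog never falls, $\gamma=H\alpha$, and $\alpha(k)=(L+q(k)C_k)/(1-\delta q(k))$. For $k\ge MH$ this formula gives $\alpha(k')\le\alpha(k)(k+L)/(k-L)$. Hence $\gamma(k')-\gamma(k)\le8LC_kH/M\le q(k)g(k)$. So Lemma 6 holds there with no error term, and the proof above applies with $\eta=0$, the middle term being less than $1/L$.

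## 4 Small penalties

There are positive constants $B,\underline C,\varepsilon,H_0$, depending only on $L$, for which the next two theorems hold under Assumption 3. Put
$$K_-=dH(\ln H-2\ln\ln H).$$

**Theorem 9 (Large backlogs in subgame-perfect equilibrium).** Let $H\ge H_0$ and $\bar K\in[3K^*,\infty]$. Suppose $C_k\ge Bk/H$ for all $k\le\bar K$.

(i) There is an SPE in which $\limsup_tk_t\ge K_-$ almost surely.

(ii) If $C_{K^*}\le\varepsilon K^*$, there is an SPE in which $\limsup_tk_t\ge\bar K-2L$ almost surely. For $\bar K=\infty$ this SPE is unstable.

**Theorem 10 (Divergence under a constant penalty).** Let $H\ge H_0$, and let the penalty be a constant $C$ with $\underline C\le C\le\varepsilon K^*$. There is a pure NE in which $k_t/t\to I-1$ almost surely.

**Corollary 11 (Thresholds).** Fix $3\le I<L$.

(i) Let $C^*(\delta)$ be the supremum of the constant penalties that admit an unstable NE. For $\delta$ close to $1$, we have $\varepsilon K^*\le C^*(\delta)\le LK^*$. Thus
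$$C^*(\delta)=\Theta\Big(\frac1{1-\delta}\ln\frac1{1-\delta}\Big).$$

(ii) Under the hypotheses of Theorem 7, the largest backlog reached in equilibrium is $(1+o(1))(L-I)H\ln H$ as $\delta\to1$. This holds for SPE, NE, and CCE alike.

(iii) Let $C_k=\sigma k$. If $\sigma\ge L$, all CCE are stable for every $\delta$. If $0<\sigma\le\varepsilon$, there is an unstable SPE whenever $H\ge\max\{H_0,B/\sigma\}$.

*Proof.* Combine Theorem 7 with, respectively, Theorem 10, Theorem 9(i) for $\bar K=3K^*$, and Theorem 9(ii) for $\bar K=\infty$. ∎

We first build punishments, and then a path that they enforce. Throughout, $H\ge H_0$, where $H_0$ is chosen after all other constants, and we assume
$$\bar K\ge H,\qquad C_k\ge Bk/H\quad\text{for all }k\le\bar K. \tag{4.1}$$

### 4.1 Hoarding and flooding

Set $\lambda=2^{11}L$, $r=2^{14}L^2$, and $\nu^{-1}=40(r+2)(8L\lambda)^3$. Define
$$n=\lfloor\nu H\rfloor,\quad m=\lambda n,\quad N=8Lm,\quad T=(r+2)N,$$
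$$\Gamma=C_N,\qquad\beta=n+1+nC_{n+I},\qquad Z=\beta H,\qquad\theta(k)=\delta^{\lceil(k-N)^+/d\rceil}.$$
We have $Z\ge n^2\Gamma H/N$. The choice of $\nu$ and $H_0$ therefore gives
$$T\le H/40,\qquad\delta^{T+1}\ge\tfrac12,\qquad\delta^L\ge\tfrac34,\qquad2\Gamma NT+LH\le0.1Z. \tag{4.2}$$

For $k\ge N$, the first $2m$ terms in Lemma 5 give $g(k)\ge C_km/2$. By (4.1) we can fix $B\ge L$ so large that $\Gamma\ge L$ and $g(k)\ge10L^2k$ for $N\le k\le\bar K$. Then $\beta\le2n\Gamma$, and stage costs are at most $2\Gamma N$ when $k\le N$.

For $N\le k\le\bar K$, inequality (3.3) and Lemma 4 give
$$Q^i(\mathbf k,(a^i,\mathbf 0))\ge V^i(\mathbf k)+\frac{g(k)k^i}{2k}\qquad\text{if }a^i\ne0, \tag{4.3}$$
$$Q^i(\mathbf k,\mathbf a)\ge Q^i(\mathbf k,\tilde{\mathbf a})-2L^2\qquad\text{for all }\mathbf a. \tag{4.4}$$
For (4.4) with $a^i\neq0$, use $\Delta\ge k^i/(2k)$ if $k^i\ge2L$, and $\Delta\geq0$ otherwise.

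The *punishment of player $i$* has three phases.

1. While $k>N$, the others play $0$.
2. Next come $r$ rounds. In each round the others play $L-1$ while $k<N/2$ (they *hoard*), and then play $0$ for $m$ periods (they *flood*).
3. All players play $0$ until the state is $(1,\dots,1)$. From then on $i$ plays $L-1$. The others play $L-I+1$ for $n$ periods, and $0$ forever after.

During those $n$ periods the others fill the last $I-1$ slots, so $i$ is not served. Afterwards she holds $n+1$ jobs forever and pays $\beta$ per period, while every other player pays $L$. We call this the *final regime*.

In Phases 1 and 2, player $i$ follows a pure policy that minimizes her cost, given that she will conform in Phase 3. Such a policy exists because her decision problem has finitely many states. Her deviations in these two phases are ignored. Any other unilateral deviation starts the punishment of the deviator. A simultaneous deviation by several players is followed by an arbitrary SPE.

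Let $P^i(\mathbf k)$ be the cost to $i$ of her punishment when it starts at $\mathbf k$.

**Lemma 12 (Punishments).** Let $k\le\bar K$.

(a) Player $i$ cannot gain by deviating from her punishment, and $P^i(\mathbf k)\ge V^i(\mathbf k)+0.8Z\theta(k)$.

(b) If $\bar K\ge3K^*$, the punishment is an SPE of the game starting at $\mathbf k$.

*Proof.* **Step 1: costs in Phases 2 and 3.** While the others hoard, their total number of jobs rises by at least $I-2\ge1$ per period. So a round lasts at most $N$ periods, whatever $i$ does. The backlog stays at most $N$ by Lemma 4(a,d). The final regime is reached within $2N$ periods of the start of Phase 3, and within $T$ periods of the start of Phase 2.

By (4.2), each $j\ne i$ has continuation cost at most $0.1Z$ throughout these phases. Similarly, for $k\le N$,
$$V^i(\mathbf k)\le0.1Z,\qquad0.9Z\le\delta^TZ\le P^i(\mathbf k)\le1.1Z. \tag{4.5}$$

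**Step 2: player $i$ conforms in Phase 3.** During a flood, $k\ge N/4=2Lm$. The penalty is thus at least $\Gamma/4$, and $\mathbb E\ell^i\ge k^i(1-1/(2m))$ whatever $i$ plays. By induction, in the $u$-th period of a flood she has at least $u(1-1/(2m))^u\ge u/2$ late jobs in expectation. Each flood therefore costs her at least $\Gamma m^2/16$ before discounting.

A deviation by $i$ in Phase 3 leaves $k'\le N$, so Phase 2 restarts at once. Her cost is then at least
$$\delta^{T+1}\Big(Z+\frac{r\Gamma m^2}{16}\Big)\ge Z-(T+1)\beta+\frac{r\Gamma m^2}{32}\ge Z+\frac{r\Gamma m^2}{64}=Z+4\Gamma N^2.$$
Here we used $(T+1)\beta\le(r+3)\Gamma m^2/128$. Conforming costs at most $Z+4\Gamma N^2$. Since she optimizes in Phases 1 and 2, she has no profitable deviation anywhere.

**Step 3: costs in Phase 1.** Let $N<k\le\bar K$, and let $W^j$ be the cost of a player $j\ne i$. We claim that
$$V^i+0.8Z\theta(k)\le P^i\le V^i+1.1Z\theta(k),\qquad W^j\le V^j+0.1Z\theta(k). \tag{4.6}$$
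By Step 1 these bounds hold when Phase 2 begins. The backlog does not rise in Phase 1, so it suffices to check one-period inequalities and iterate them. Note that $\delta\theta(\phi(k))=\theta(k)$.

The upper bound on $P^i$ follows by letting $i$ play $0$.

For the lower bound we need $Q^i+0.8Z\delta\theta(k')\ge V^i+0.8Z\theta(k)$ for every action of $i$. If $k'=\phi(k)$, this follows from (4.3). Otherwise Lemma 4(d) gives $k^i>k/2$ and $k'\le k$, so
$$Q^i-V^i\ge g(k)/4\ge\Gamma m/8\ge\beta\ge Z\big(\theta(k)-\delta\theta(k')\big).$$

For $j$, we have $\delta\theta(k')\le\theta(k)$, so it suffices to show $Q^j\le V^j$. If $k'=\phi(k)$, this follows from Lemma 4(b). Otherwise $\ell^j=0$, and $Q^j\le Lk^j+\delta\gamma(k)\le V^j$ because $\alpha\ge L$ and $(1-\delta)\gamma\ge L$.

This proves (4.6) and part (a). We record a consequence. Under any profile, $\delta\theta(k')\ge\delta^L\theta(k)$. So if a deviation by any player $j$ produces the profile $\mathbf a$, leaves $k'\le\bar K$, and starts her punishment, it costs her at least
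$$Q^j(\mathbf k,\mathbf a)+0.6Z\theta(k). \tag{4.7}$$

**Step 4: the punishers conform.** Assume $\bar K\ge3K^*$. In Phases 2 and 3, a player $j\ne i$ pays at most $0.1Z$ by conforming and at least $0.6Z$ by deviating.

In Phase 1, conforming to the prescribed profile $\mathbf a$ costs $j$ at most $Q^j(\mathbf k,\mathbf a)+0.1Z\theta(k)$. If $a^i=0$, a deviation by $j$ leaves $k'\le k$, and it is unprofitable by (4.3) and (4.7).

Suppose instead that $i$'s optimal action is $a^i\ne0$. Then $P^i\ge Q^i(\mathbf k,\mathbf a)$, so (4.3) and (4.6) give
$$Z\theta(k)\ge\frac{g(k)}{2.2\,k}\ge4L^2. \tag{4.8}$$
Since $Z\le2n\Gamma H$ and $g(k)\ge\Gamma m/2$, the first inequality implies $kH\theta(k)\ge1$. But for $k\ge3dH\ln H$,
$$kH\theta(k)\le kHe^{1-k/(dH)}\le 3ed(\ln H)/H<1.$$
Hence $k<3dH\ln H\le\bar K-L$, and (4.7) applies. By (4.4) and (4.8), deviating raises $j$'s cost by at least $0.5Z\theta(k)-2L^2\ge0$.

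In all cases unilateral deviations keep the backlog at most $\bar K$. Part (b) follows from the one-shot deviation principle. ∎

### 4.2 Runs and rests

We now make the backlog climb through rare streaks, which cost little in expectation. The queue's own tie-breaking supplies the randomness.

The *leader* is the player of smallest index among those with the most jobs. The *climbing plan with target* $\kappa\in[H,\infty]$ alternates runs and rests, beginning with a run.

- In a *run*, everyone plays $L-1$, so one job is served per period. The run ends as soon as the served job is not the leader's, or the backlog reaches $\kappa$.
- A *rest* lasts $\lceil H\rceil$ periods. In each of them, if the leader has at least $L$ jobs, she plays $0$ and the others play $L-1$. Otherwise everyone plays $0$.

In a rest, $k'=\phi(k)$. So every run starts below $\kappa$, and the backlog stays below $\kappa+L$.

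Call $\max_ik^i-\min_ik^i$ the *spread*. From a given history of the plan, let $X_t$ be the number of run periods among the next $t$ periods.

**Lemma 13 (The plan climbs).** Along the plan the spread is at most $L+1$. From every history of the plan, $\mathbb EX_t\le L(2+t/H)$. Almost surely $\limsup_tk_t\ge\kappa$.

*Proof.* A spread of at most $L$ is preserved by every rest period, and by every run period in which the leader is served. The last period of a run may raise it to $L+1$. Each subsequent rest period then reduces the number of players at distance $L+1$ from the minimum. So the spread is at most $L$ again before the next run.

In a run period, the players other than the leader thus hold a fraction at least $2/(L+3)\ge1/L$ of the jobs. The expected remaining length of a run is therefore at most $L$. At most $2+t/H$ runs meet the next $t$ periods, which gives the bound on $\mathbb EX_t$.

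There are infinitely many runs, and in a run period the leader is served with probability at least $1/I$. For each integer $x$, every run reaches $\min\{x,\kappa\}$ with conditional probability at least $I^{-x}$. Hence infinitely many runs do. ∎

**Lemma 14 (The plan is enforceable).** Consider a history of the plan with $k\le\bar K-L$, and put $\Lambda=HC_{\max\{k,H\}}$. Suppose that $k\le K_-+L$ or that $C_{K^*}\le\varepsilon K^*$. Then a player who deviates and is punished pays at least $\Lambda$ more than under the plan.

*Proof.* By (4.1), each of $H$, $k$, $\alpha(k)$, and $g(k)$ is $O(\Lambda)$.

*Cost of conforming.* Count time from the given history, and let $y_t=\phi^t(k)$. The map $\phi$ is nondecreasing and 1-Lipschitz, so $y_t\le k_t\le y_t+LX_t$. Assumption 3 gives
$$C_{k_t}\le\frac\Lambda H\Big(1+\frac{Lt}H\Big),\qquad(C_{k_t}-C_{y_t})\,y_t\le C_{y_t}LX_t.$$
Using $\ell^i_t=k^i_{t+1}-1$ and the bound on the spread, we obtain
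$$Lk^i_t+C_{k_t}\ell^i_t\le\frac{Ly_t+C_{y_t}(y_{t+1}-I)}I+O\Big(\frac\Lambda H\Big(1+\frac tH\Big)(1+X_{t+1})\Big).$$
The discounted sum of the first term on the right is $\frac1I\sum_jV^j(\mathbf k)$. By (3.1), it differs from $V^i(\mathbf k)$ by $(k^i-k/I)\alpha(k)=O(\Lambda)$. The expected discounted sum of the second term is $O(\Lambda)$, by Lemma 13.

The actual stage cost is the left side minus $k^i_ta^i_t$. If $k\ge8L^2H$, every player holds at least $k/(2L)\ge L$ jobs during the next $H$ periods. In these periods nobody plays $0$ three times in a row, because two such periods lower her count by $2L$ relative to all the others. So the discounted sum of $k^i_ta^i_t$ is $\Omega(kH)$. Thus
$$W^i\le V^i(\mathbf k)+O(\Lambda)-\Omega(kH)\,\mathbf 1\{k\ge8L^2H\}.$$

*Cost of deviating.* Under any profile $\ell^i\ge k^i-L$, so $Q^i\ge V^i-Lk-Lg(k)=V^i-O(\Lambda)$. By (4.7), deviating raises the player's cost by at least
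$$0.6Z\theta(k)+\Omega(kH)\,\mathbf 1\{k\ge8L^2H\}-O(\Lambda). \tag{4.9}$$

If $k\le K_-+L$, then $\theta(k)=\Omega((\ln H)^2/H)$, and $Z\ge n^2C_H=\Omega(H^2C_H)$. The first term of (4.9) is then $\Omega(HC_H(\ln H)^2)$, whereas $\Lambda=O(HC_H\ln H)$. So (4.9) is at least $\Lambda$ for large $H$.

If $k>K_-+L$, then $k\ge K^*/2\ge8L^2H$. The hypothesis $C_{K^*}\le\varepsilon K^*$ gives $C_k\le2\varepsilon k$, so $\Lambda\le2\varepsilon kH$. Now (4.9) is at least $\Lambda$ for small $\varepsilon$. ∎

*Proof of Theorem 9.* Use the climbing plan with target $K_-$ for (i), and with target $\bar K-2L$ for (ii). Follow a unilateral deviation by the deviator's punishment, and a simultaneous deviation by any SPE. Along the plan $k\le\bar K-L$, so Lemmas 12 and 14 show that this profile is an SPE. Lemma 13 gives the bounds on $\limsup_tk_t$. ∎

### 4.3 Divergence under a constant penalty

For a constant penalty $C$, condition (4.1) holds only up to $\bar K=CH/B$. To go beyond this level, we rewrite the cost. Let
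$$R=(C+\delta)H,\qquad b^i_t=L-1-a^i_t,\qquad U^i=\mathbb E\sum_t\delta^t\big(Rs^i_t-k^i_tb^i_t\big).$$
From (2.1),
$$\sum_t\delta^tk^i_t=k^i_0+\delta H+\delta\sum_t\delta^t\ell^i_t,\qquad\sum_t\delta^t\ell^i_t=H\Big(k^i_0+\delta H-\sum_t\delta^ts^i_t\Big).$$
Hence, from any state and under any play,
$$W^i=(1+R)(k^i+\delta H)-U^i. \tag{4.10}$$
So player $i$ maximizes $U^i$. We call $Rs^i_t-k^i_tb^i_t$ her *payoff* in period $t$. It is at most $RL$.

Put $f(k)=(RL-(L-1)k)^+$. If the others hold at least $L$ jobs and all play $0$, then $i$ can be served only by playing $0$. In that case, whatever she plays,
$$\text{her expected payoff is at most }(k^i/k)f(k). \tag{4.11}$$

*Proof of Theorem 10.* Take $\bar K=CH/B$ and $\underline C\ge B$, so that (4.1) holds and $\bar K\le R$. The equilibrium path has three stages.

- **Stage 1.** Follow the climbing plan with target $2R$ until the backlog first reaches $2R$.
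- **Stage 2.** While some player has fewer than $2R$ jobs, the leader plays $L-2$ and the others play $L-1$.
- **Stage 3.** Everyone plays $L-1$ forever.

A deviation from the path at backlog $k\le\bar K-L$ starts the deviator's punishment. After a deviation at a higher backlog, or any simultaneous deviation, everyone plays $0$ forever. All these strategies are pure.

Stage 1 ends almost surely, by Lemma 13. In Stage 2 two of the leader's jobs are served per period. So the spread stays at most $L+1$, and the average number of jobs per player rises by at least $1/3$ per period. Stage 3 is therefore reached, and $k_t/t\to I-1$.

Expected payoffs on the path are nonnegative, with one exception. In the last $O(1)$ periods of Stage 2, the leader's payoff $2R-k^i$ may be as low as $-(L+1)$.

It remains to show that no first deviation is profitable, however the deviator continues. In each case we count time from the history under consideration.

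**Case 1: Stage 1, with $k\le\bar K-L$.** Let $\tau$ be the time at which Stage 1 ends. Since $k\le R$ and $k_t\le k+LX_t$, Markov's inequality gives $\mathbb P(\tau\le t)\le L\,\mathbb EX_t/R$. By Lemma 13,
$$\mathbb E\delta^\tau=(1-\delta)\sum_t\delta^t\,\mathbb P(\tau\le t)=O(1/R).$$
By (4.10), leaving the climbing plan at time $\tau$ raises the continuation cost by at most $RLH+O(1)$. So the present cost exceeds that of the climbing plan by at most $O(H)$. For large $\underline C$ this is less than $\Lambda=CH$, and Lemma 14 shows that deviations are unprofitable.

**Case 2: Stage 1, with $\bar K-L<k<2R$.** Here $R/(4B)\le k\le2R$. Let $t_1=\lfloor k/(4L)\rfloor$.

Suppose $i$ deviates. For $1\le t\le t_1$ the others hold at least $L$ jobs, and $k^i_t/k_t\le1/I+O((1+t)/k)$. By (4.11), her expected payoff is at most $f(k)/I+O(1+t)$. For $t>t_1$ it is at most $RL=O(t)$. So the deviation yields
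$$U^i\le f(k)H/I+O(R+H^2). \tag{4.12}$$

Suppose she conforms. For $t\le t_1$, every player holds at least $L$ jobs and Stage 3 has not begun. We claim that in each such period outside a run, the leader earns at least
$$f(k)+k/2-O(1+t).$$
Indeed, she holds at most $k/3+O(1+t)$ jobs. In a rest, the claim follows from $RL-(L-1)k/3\ge f(k)+k/2$. In Stage 2, it follows from $2R-k/3\ge k/2$ and $f(k)\le f(k_t)+L^2t=L^2t$.

The leader receives $L$ services in a rest period and two in a Stage 2 period, and the spread is bounded. So among the first $t\le t_1$ periods, $i$ is the leader in at least $t/I-O(1+X_t)$ periods outside runs. Summation by parts and Lemma 13 show that the expected discounted number of these periods before $t_1$ is at least $H(1-\delta^{t_1})/I-O(1)$. As $\delta^{t_1}=O(H/k)$, conforming yields
$$U^i\ge\big(f(k)+k/2\big)H/I-O(R+H^2).$$
Since $kH=\Omega(RH)$ and $R\ge CH$, this exceeds (4.12) when $\underline C$ and $H_0$ are large.

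In the two remaining cases $k\ge2R$. Write $k-k^i=yR$, so that $y\ge1$. After a deviation by $i$, for $1\le t\le yR/(4L)$ the others hold at least $L$ jobs and $k_t\ge3R/2$, so $f(k_t)=0$. By (4.11) and $R\ge CH$, her discounted payoff from all periods after the deviation is at most
$$RLH\,e^{-Cy/(4L)}. \tag{4.13}$$

**Case 3: Stage 3.** A deviation to $b\ge1$ pays at most $R(b+1)-2Rb\le0$ in the current period. If $i$ conforms, then for $t\le H$ she holds at least $2R$ jobs and the others hold at most $2yR$. She is served with probability at least $1/(2y)$ in each of these periods, so $U^i\ge RH/(4y)$. For large $\underline C$ this exceeds (4.13) for all $y\ge1$.

**Case 4: Stage 2.** Write $2R-\min_jk^j=\rho H$. Stage 3 begins within $3\rho H+O(1)$ periods, at a state where $y=O(1)$. Using Case 3 and $\delta\ge e^{-2/H}$, we see that conforming yields
$$U^i\ge\Omega(CH^2e^{-6\rho})-O(1).$$
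If $\rho\ge2$, then $i$ is also the leader in $H/I-O(1)$ of the next $H$ periods. Each time she earns at least $\rho H-H-L-1\ge\rho H/3$, so $U^i=\Omega(\rho H^2)$.

Apply the first bound when $\rho\le(\ln C)/12$ and the second otherwise. For large $\underline C$, both give $U^i=\Omega(H^2\ln C)$. By (4.13), a deviation yields at most
$$2LCH+2LCe^{-C/(4L)}H^2.$$
The second term is negligible compared with $H^2\ln C$ when $\underline C$ is large. So is the first when $C\le\sqrt H$ and $H_0$ is large. When $C>\sqrt H$, we have $C\le\varepsilon K^*\le4d\varepsilon H\ln C$, so the first term is $O(\varepsilon H^2\ln C)$. For small $\varepsilon$ the deviation is unprofitable. ∎

## 5 Conclusions

With spare capacity, far-sighted players can be kept stable in every equilibrium, but the constant penalty needed grows like $H\ln H$. A penalty of $L$ times the backlog works without any knowledge of the discount factor. Three questions remain.

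**Credible divergence.** For a constant penalty $C=\varepsilon K^*$, Theorem 9 gives an SPE whose backlog reaches order $H^2\ln H$. For $C=LK^*$, no equilibrium exceeds order $H\ln H$. So the transition also occurs with credible threats. However, we have proved unbounded growth under a constant penalty only for Nash equilibria.

**Markov strategies.** Our punishments remember who deviated. We do not know whether a penalty independent of $\delta$ makes all Markov perfect equilibria stable.

**Other penalties.** For schedules such as $C_k=\sqrt k$, Theorem 9 gives backlogs far above $K^*$ as $\delta\to1$, but it does not give instability. We have also made no attempt to close the gap between the constants $\varepsilon$ and $L$.
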